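# SHARP NOISE THRESHOLDS FOR DERIVATIVE-FREE LEAST-SQUARES MINIMIZATION UNDER A LOCAL ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Conn and Scheinberg proved that a derivative-free least-squares method converges quadratically under a local error bound, provided that the function values are exact and the residual is zero. We extend this theory to nonzero residuals and to values with arbitrary errors of norm at most a known $\eta$. Let $F:\mathbb R^n\to\mathbb R^m$ have an $L$-Lipschitz Jacobian with $L$ known, let $\alpha$ be the error bound constant, and let the starting point be near a solution. Put $\nu=n-m+1$ if the Jacobian at that solution is surjective, and $\nu=n$ otherwise. For zero residual problems we reach $\|F\|=O(\eta)$ in $O(\log\log(\alpha^2/L\eta)+\log\nu)$ iterations of $O(n)$ evaluations, whenever $\eta$ is at most a small constant times $\alpha^2/(L\nu)$. Thus nonsingular square systems tolerate a noise level that is independent of the dimension. For a budget of $N$ evaluations exceeding a fixed polynomial in $n$ and $\log(\alpha^2/L\eta)$, we determine the largest tolerable noise up to absolute constants. It is $\alpha^2/(L\Lambda)$, where $\Lambda=1+\nu/\log N$ for deterministic algorithms and $\Lambda=(1+\nu/\log N)^{1/2}$ for randomized ones. Below this threshold, for $m>n$ and residuals up to $\delta\le\alpha^2/(4L)$, the best worst-case excess residual is of order $\eta+\delta\sqrt{\Lambda L\eta}/\alpha$.

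**Key words.** Derivative-free optimization, least squares, bounded noise, Levenberg–Marquardt method, local error bound, lower bounds

**AMS subject classifications.** 65K05, 65H10, 90C30, 90C56

## 1. Introduction.

This paper concerns the least-squares problem

$$\min\ \Phi(x)=\tfrac12\|F(x)\|^2,\qquad F:\mathbb R^n\to\mathbb R^m, \tag{1.1}$$

when the Jacobian $J$ of $F$ is unavailable and the values of $F$ are inexact, as they usually are when they come from a simulation. An evaluation at $x$ returns a vector $\tilde F(x)$ with

$$\|\tilde F(x)-F(x)\|\le\eta. \tag{1.2}$$

The bound $\eta\ge0$ is known. Nothing else is assumed about the errors, so they cannot be averaged away.

For $\eta=0$, Zhang, Conn and Scheinberg [24] proved that their algorithm DFLS satisfies $\liminf\|\nabla\Phi(x_k)\|=0$. Their main local result, Theorem 4.7, gives quadratic convergence when the residual is zero, the iterates approach the solution set $X^*$, and the local error bound $\|F(x)\|\ge\alpha\,\mathrm{dist}(x,X^*)$ of [22] holds. For exact values the error bound is therefore as good as a nonsingular Jacobian. The experiments in [24] include noise and nonzero residuals, but the local theorem covers neither.

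Related work falls into three groups. The first continues [24] with further local analysis [23], complexity bounds [8, 11], software for noisy problems [7], and stochastic estimates of controllable accuracy [4]. With exact derivatives, linear convergence for nonzero residuals is studied in [3].

The second group treats general objectives with bounded noise [2, 6, 10]. There the error of a difference or interpolation gradient grows like the square root of $n$ times the noise. Lower bounds for scalar objectives appear in [13, 17, 20].

The third is the perturbation theory of Newton's method [14, Section 5.4]. It gives a final residual $O(\eta)$ for nonsingular square systems if the Jacobian error is small compared with $\alpha$. With the usual bound for coordinate differences, this requires $\eta\lesssim\alpha^2/(Ln)$, where $L$ is the Lipschitz constant of $J$.

We ask how much noise the conclusion of [24] can withstand. For a budget of $N$ evaluations, let

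$$\Lambda_N(\nu)=\begin{cases}1+\nu/\log N&\text{for deterministic algorithms,}\\ (1+\nu/\log N)^{1/2}&\text{for randomized algorithms.}\end{cases} \tag{1.3}$$

In the following summary $L$ is known, the starting point is near a solution $x^*$ at which the error bound holds, and $N$ exceeds a fixed polynomial in $n$ and $\log(\alpha^2/L\eta)$.

* For zero residual problems with $r=\operatorname{rank}J(x^*)\ge1$, the noise threshold is $\alpha^2/(L\Lambda_N(\nu))$ up to absolute constants, where
$$\nu=n-m+1\ \text{ if } r=m,\qquad \nu=n\ \text{ if } r<m. \tag{1.4}$$
Below it, the residual obeys a quadratic recursion with a small linear term until it is $O(\eta)$. Above it, no algorithm can guarantee a reduction of the initial residual by more than $\eta$ (Theorems 4.3, 4.6 and 5.2).
* For $m>n$, residuals up to $\delta\le\alpha^2/(4L)$ and noise below the threshold, the best worst-case value of the excess residual $(\|F(x)\|^2-\|F(x^*)\|^2)^{1/2}$ is of order $\eta+\delta\sqrt{\Lambda_N(n)L\eta}/\alpha$ (Theorem 5.3).

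Under noise, then, the error bound is no longer as good as nonsingularity. Nonsingular square systems can be solved at noise levels at which the Jacobian cannot be estimated to within $\alpha$. In the worst case, one redundant equation brings back the full dependence on $n$. We are not aware of an earlier result of this kind.

Our general algorithm does not need $L$ and has a global guarantee. For $\eta=0$ it recovers the conclusions of [24], with a limit in place of the lower limit and without assuming that the whole sequence approaches $X^*$.

Several of our tools are borrowed. The step combines Nesterov's modified Gauss–Newton model [19] with the penalty of robust least squares [9, 12]. Random orthogonal directions were used for Jacobian models in [11], and the bound on the path length follows the pattern of [1]. Our second algorithm uses Broyden's update and its Frobenius norm analysis [5], in the spirit of self-correcting geometry [21]. Hiding a random direction inside the noise is the method of [13, 17, 20], and the randomized lower bound in Theorem 5.3 uses essentially the construction of [17]. The deterministic lower bounds use the regularization of Lasry and Lions [15].

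Section 2 presents the general algorithm and its basic estimates. Global convergence is proved in Section 3 and local convergence in Section 4. Section 5 contains the matching lower bounds, and Section 6 some concluding remarks.

**Notation.** Norms are Euclidean or spectral, except for the Frobenius norm $\|\cdot\|_F$. We write $\mathcal B(x,R)$ for a closed ball, $\sigma_m$ for the $m$th largest singular value and $B^\dagger$ for the pseudoinverse. The letters $c,C$ denote positive constants that may change between occurrences. In Sections 3 and 4.1 they may depend on $L/M_0$, where $M_0$ is an input of the algorithm. Elsewhere they are absolute.

## 2. The Algorithm.

**Assumption 2.1.** *$F$ is differentiable, $\|J(x)-J(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$, and every evaluation satisfies (1.2).*

**Definition 2.1.** *A difference rule in dimension $\nu$, with constants $a,b\ge1$, takes a map $G:\mathbb R^\nu\to\mathbb R^m$ satisfying Assumption 2.1, a point $x$ and a radius $h>0$. It evaluates $G$ in $\mathcal B(x,h)$ and returns a matrix $B$. The call is accurate if*

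$$\|B-G'(x)\|\le aLh+b\eta/h. \tag{2.1}$$

*We put $\Lambda=ab$.*

We use the following concentration inequality [16, 18]. Let $\nu\ge3$, and let $f$ be $\ell$-Lipschitz in the Euclidean norm of all entries, either on $SO(\nu)$ or on a product of unit spheres of $\mathbb R^\nu$. Under the uniform measure,

$$\mathbb P(f-\mathbb Ef\ge t)\le\exp(-c\nu t^2/\ell^2),\qquad t\ge0. \tag{2.2}$$

**Lemma 2.2.** *There are difference rules with the following properties. In (ii)–(iv), $\nu\ge3$ and $T$ is any integer in $[2,e^\nu]$.*

| Rule | Type | Evaluations | $\Lambda$ |
|---|---|---|---|
| (i) | deterministic | $2\nu$ | $\nu$ |
| (ii) | randomized | $2\nu$ | $C\sqrt\nu$ |
| (iii) | deterministic | at most $C\nu T$ | $C\nu/\log T$ |
| (iv) | randomized | at most $C\nu T$ | $C\sqrt{\nu/\log T}$ |

*The deterministic rules are always accurate. A call of a randomized rule is accurate with probability at least $1-e^{-3\nu}$, even if the errors depend on its random choices.*

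*Proof.* Write $J=G'(x)$ and

$$z(y)=\frac{\tilde G(x+hy)-\tilde G(x-hy)}{2h},\qquad \rho(y)=\frac{G(x+hy)-G(x-hy)}{2h}-Jy .$$

On the unit ball $\rho$ is odd and $Lh$-Lipschitz, and

$$\|\rho(y)\|\le Lh/2,\qquad \|z(y)-Jy-\rho(y)\|\le\eta/h. \tag{2.3}$$

For an orthonormal basis $y_1,\dots,y_\nu$, take $B=\sum_i z(y_i)y_i^\top$. Then

$$\|B-J\|\le\|[\rho(y_1),\dots,\rho(y_\nu)]\|+\sqrt\nu\,\eta/h .$$

The coordinate basis gives (i), with $a=b=\sqrt\nu$.

For (ii), draw the basis uniformly from $SO(\nu)$. For a fixed unit vector $v$, the function $\|\sum_i v_i\rho(y_i)\|$ is $Lh$-Lipschitz. Its mean square is at most $(Lh/2)^2$, since the cross terms vanish by oddness. Apply (2.2) with $t=CLh$ to each $v$ in a $1/2$-net of the sphere with at most $5^\nu$ points. This bounds the matrix norm above by $CLh$ with the stated probability. Thus $a=C$ and $b=\sqrt\nu$.

For the other rules let $\theta=\sqrt{(\log T)/\nu}\le1$ and $K=\lceil C_1\nu\rceil$, with $C_1$ a large constant. Draw independent uniform unit vectors $y_{ij}$ for $i\le K$ and $j\le T$, and define the seminorm

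$$\psi(g)=\frac1K\sum_i\max_j|g^\top y_{ij}| .$$

For unit $g$ its mean $\mu$ is independent of $g$, and $\mu\ge c\theta$. To see this, generate $y_{i1},\dots,y_{iT}$ by normalizing Gaussian vectors. With probability at least $3/4$, the largest of their components along $g$ has modulus at least $c\sqrt{\log T}$. The orthogonal part of the vector attaining it is an independent Gaussian, whose norm is at most $2\sqrt\nu$ with probability at least $3/4$.

As a function of the directions, $\psi(g)$ is $K^{-1/2}$-Lipschitz. By (2.2), $|\psi(g)-\mu|\le\mu/4$ except with probability $2e^{-cK}$. For large $C_1$ this holds on a whole $1/4$-net of at most $9^\nu$ points, except with probability $e^{-3\nu}/2$. In that event $\psi\le5\mu/3$ on the sphere, and hence

$$\psi(g)\ge(\tfrac34-\tfrac5{12})\mu\|g\|=\tfrac13\mu\|g\|\quad\text{for all }g. \tag{2.4}$$

For an array $(z_{ij})$ of vectors, let $\|(z_{ij})\|_*$ be the maximum of $\|K^{-1}\sum_i\pm z_{ij_i}\|$ over the $(2T)^K$ choices of signs and indices. By (2.4), every matrix $E$ satisfies

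$$\|(Ey_{ij})\|_*\ge\max_{\|v\|=1}\psi(E^\top v)\ge\mu\|E\|/3 .$$

Let $B$ minimize $\|(z(y_{ij})-By_{ij})\|_*$. Comparison with $J$ gives

$$\tfrac13\mu\|B-J\|\le2\|(\rho(y_{ij}))\|_*+2\eta/h .$$

Fixing directions that satisfy (2.4) and using (2.3), we obtain (iii) with $a=b=C/\theta$.

For random directions, each quantity $\|K^{-1}\sum_i\pm\rho(y_{ij_i})\|$ has mean at most $Lh/(2\sqrt K)\le\theta Lh$ and Lipschitz constant $Lh/\sqrt K$. By (2.2) and a union bound, $\|(\rho(y_{ij}))\|_*\le C\theta Lh$ except with probability $e^{-3\nu}/2$. This gives (iv), with $a=C$ and $b=C/\theta$. □

Rules (i) and (ii) are the practical ones. Rules (iii) and (iv) require much more arithmetic, and serve only to remove logarithmic gaps in Section 5.

**Algorithm 1 (least squares with bounded noise)**

**Step 0 (Initialization).** Choose $x_0$, $M_0>0$ and a difference rule in dimension $n$. Set $F_0=\tilde F(x_0)$ and $k=0$.

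**Step 1 (Model).** If $\eta>0$, set $\varepsilon_k=2\sqrt{\Lambda M_k\eta}$. If $\eta=0$, stop when $F_k=0$, and otherwise set $\varepsilon_k=\min\{2^{-k},\|F_k\|\}$. Obtain $B_k$ from the rule at $x_k$ with radius $h_k=\varepsilon_k/(aM_k)$.

**Step 2 (Step calculation).** With $p_k(t)=\varepsilon_kt+\frac12M_kt^2$, let

$$d_k=\arg\min_d\ \|F_k+B_kd\|+p_k(\|d\|). \tag{2.5}$$

Set $w_k=F_k+B_kd_k$ and $\pi_k=p_k(\|d_k\|)$.

**Step 3 (Final step).** If $\eta>0$ and $\pi_k\le16\eta$, return $\hat x=x_k+d_k$.

**Step 4 (Acceptance).** Evaluate $F^+=\tilde F(x_k+d_k)$. If $\|F^+\|\le\|w_k\|+\frac34\pi_k$, call the iteration *successful* and set $(x_{k+1},F_{k+1},M_{k+1})=(x_k+d_k,F^+,M_k)$. Otherwise set $(x_{k+1},F_{k+1},M_{k+1})=(x_k,F_k,2M_k)$. Increase $k$ by one and go to Step 1.

With rule (i) or (ii), an iteration costs at most $2n+1$ evaluations. When $d_k$ and $w_k$ are nonzero, $d_k$ is a Levenberg–Marquardt step with parameter $\|w_k\|(M_k+\varepsilon_k/\|d_k\|)$. The linear part of $p_k$ guards against spurious small singular values of $B_k$. The final step is deliberately left untested, because the decrease it produces may be invisible in the noise.

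**Assumption 2.2.** *Every call of the difference rule is accurate.*

This is automatic for deterministic rules. For randomized rules it holds for the first $K$ calls with probability at least $1-Ke^{-3\nu}$, and a statement about an iterate needs only the calls that precede it.

When analyzing Algorithm 1 we enlarge $L$, if necessary, so that $L\ge M_0$, and we put $\kappa=2+L/M_0$.

**Lemma 2.3.** *Under Assumptions 2.1 and 2.2, $L/\kappa\le M_k\le8L$, and at most $\log_2(8L/M_0)$ iterations are unsuccessful. A successful iteration satisfies*

$$\|F(x_{k+1})\|+\tfrac18\pi_k\le\|F(z)\|+\kappa\,p_k(\|z-x_k\|)\quad\text{for all }z\in\mathbb R^n. \tag{2.6}$$

*Proof.* Let $\lambda_k=L/M_k+1/4\le\kappa-1$. By (2.1), $\|B_k-J(x_k)\|\le\lambda_k\varepsilon_k$. Hence, for all $d$,

$$\|F(x_k+d)-F_k-B_kd\|\le\eta+\lambda_kp_k(\|d\|). \tag{2.7}$$

Whenever Step 4 is reached, $2\eta\le\pi_k/8$. If $M_k\ge4L$, then $\|F^+\|\le\|w_k\|+2\eta+\pi_k/2$, so the iteration is successful. This proves the first two assertions.

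For a successful iteration, (2.5) and (2.7) give

$$\begin{aligned}\|F(x_{k+1})\|&\le\eta+\|F_k+B_k(z-x_k)\|+p_k(\|z-x_k\|)-\tfrac14\pi_k\\&\le2\eta+\|F(z)\|+\kappa p_k(\|z-x_k\|)-\tfrac14\pi_k ,\end{aligned}$$

and (2.6) follows. □

## 3. Global Convergence.

We first show that each trial point is stationary up to a perturbation of its residual and its Jacobian.

**Lemma 3.1.** *Under Assumptions 2.1 and 2.2, the point $y=x_k+d_k$ satisfies*

$$\|F(y)-w_k\|\le\eta+\kappa\pi_k,\qquad\|J(y)^\top w_k\|\le\kappa\,(\varepsilon_k^2+2M_k\pi_k)^{1/2}\,\|w_k\| .$$

*Proof.* The first bound follows from (2.7). Put $t=\varepsilon_k+M_k\|d_k\|$, so that $t^2=\varepsilon_k^2+2M_k\pi_k$. If $w_k\ne0$, optimality in (2.5) gives $\|B_k^\top w_k\|\le t\|w_k\|$, and this is trivial if $w_k=0$. Finally, $\|J(y)-B_k\|\le\lambda_k\varepsilon_k+L\|d_k\|\le(\kappa-1)t$. □

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold.*

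*(a) If $\eta>0$, Algorithm 1 stops within $\|F(x_0)\|/(2\eta)+C$ iterations, and there is a vector $w$ with*

$$\|F(\hat x)-w\|\le C\eta,\qquad\|J(\hat x)^\top w\|\le C\sqrt{\Lambda L\eta}\,\|w\|. \tag{3.1}$$

*In particular, $\|\nabla\Phi(\hat x)\|\le C\eta\|J(\hat x)\|+C\sqrt{\Lambda L\eta}\,(\|F(\hat x)\|+\eta)$.*

*(b) If $\eta=0$ and $\{x:\Phi(x)\le\Phi(x_0)\}$ is bounded, then either the algorithm stops at a zero of $F$, or $\nabla\Phi(x_k)\to0$.*

*Proof.* By (2.6) with $z=x_k$, a successful iteration lowers $\|F\|$ by at least $\pi_k/8$. In case (a) this exceeds $2\eta$, which bounds the number of iterations. At termination $\pi_k\le16\eta$, so Lemma 3.1 gives (3.1).

In case (b), all late iterations of an infinite run are successful, so $\pi_k\to0$. Also $\varepsilon_k\to0$, $\|w_k\|\le\|F(x_0)\|$, and $J$ is bounded on the level set. Lemma 3.1 now gives $\nabla\Phi(x_{k+1})\to0$. □

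For $\eta=0$, our results also apply under the hypotheses of [24], namely $F\in C^2$ and a bounded level set. Indeed, the iterates stay in the level set, $h_k\le1/M_0$, and $M_0\|d_k\|^2\le2\|F(x_0)\|$. Multiplying $F$ by a smooth cutoff equal to one on a large ball therefore gives Assumption 2.1 without changing the run.

## 4. Local Convergence.

Fix a point $x^*$, and put $\delta=\|F(x^*)\|$ and $X^*=\{x:\|F(x)\|=\delta\}$.

**Assumption 4.1.** *There are $\alpha>0$ and $0<R\le\alpha/(4L)$ such that:*

*(I) $\|F(x)\|^2\ge\delta^2+\alpha^2\operatorname{dist}(x,X^*)^2$ on $\mathcal B(x^*,3R)$.*

*(II) Either $L\delta\le\alpha^2/4$, or $\Phi\in C^2$ and $\|\nabla^2\Phi(x)-\nabla^2\Phi(y)\|\le\alpha^2$ for $x,y\in\mathcal B(x^*,2R)$.*

For $\delta=0$, condition (I) is the usual local error bound and (II) is automatic. If $F\in C^2$, then (II) holds for any $\delta$ once $R$ is small. On $\mathcal B(x^*,3R)$ define the excess residual

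$$\Psi(x)=(\|F(x)\|^2-\delta^2)^{1/2}\ \ge\ \alpha\operatorname{dist}(x,X^*).$$

### 4.1. Arbitrary Rank and Residual.

Write $\Psi_k=\Psi(x_k)$ and $\chi=1+L\delta/\alpha^2$.

**Lemma 4.1.** *Under Assumptions 2.1 and 4.1, let $x\in\mathcal B(x^*,R)$, let $\bar x$ be a nearest point of $X^*$, and let $s=x-\bar x$. Then*

$$\|J(x)s\|\le(2+\sqrt{L\delta}/\alpha)\,\Psi(x), \tag{4.1}$$

$$\Psi(x-ts)^2\le(1-t)\,\Psi(x)^2,\qquad0\le t\le1. \tag{4.2}$$

*Proof.* We have $\|s\|\le\min\{R,\Psi(x)/\alpha\}$. The point $\bar x\in\mathcal B(x^*,2R)$ is a local minimizer, so $J(\bar x)^\top F(\bar x)=0$. With $v=F(x)-F(\bar x)$, it follows that

$$\big|\Psi(x)^2-\|v\|^2\big|=2\big|F(\bar x)^\top(v-J(\bar x)s)\big|\le L\delta\|s\|^2. \tag{4.3}$$

Together with $\|J(x)s\|\le\|v\|+L\|s\|^2/2$, this gives (4.1).

Suppose that $L\delta\le\alpha^2/4$. The vector $F(x-ts)$ differs from $(1-t)F(x)+tF(\bar x)$ by at most $t(1-t)L\|s\|^2/2$. Squaring yields

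$$\Psi(x-ts)^2\le(1-t)\Psi(x)^2-t(1-t)\Big[\|v\|^2-(\delta+\|v\|)L\|s\|^2-\tfrac1{16}L^2\|s\|^4\Big].$$

By (4.3), $\|v\|^2\ge\frac34\alpha^2\|s\|^2$. Since $L\|s\|\le\alpha/4$, the bracket is at least $(1-\frac13-\frac1{2\sqrt3}-\frac1{192})\|v\|^2\ge0$.

In the other case of (II), let $\varphi(t)=\Phi(\bar x+ts)$. Then $\varphi'(0)=0$ and $\varphi(1)-\varphi(0)\ge\alpha^2\|s\|^2/2$, so $\varphi''\ge\alpha^2\|s\|^2$ somewhere in $[0,1]$. By (II), $\varphi$ is convex on $[0,1]$, which gives (4.2). □

**Lemma 4.2.** *Under Assumptions 2.1, 2.2 and 4.1, suppose that iteration $k$ is successful and $x_k\in\mathcal B(x^*,R/2)$. Suppose also that $\max\{\Psi_k,\eta,\varepsilon_kR\}\le cLR^2$ for a sufficiently small $c$. Then $x_{k+1}\in\mathcal B(x^*,R)$ and*

$$\|d_k\|\le C(\Psi_k-\Psi_{k+1})/\alpha. \tag{4.4}$$

*Moreover,*

$$\text{either}\quad\Psi_k\le\frac{8\kappa\delta\varepsilon_k}{\alpha}\quad\text{or}\quad\Psi_{k+1}^2\le\Big(1-\frac1{256\kappa\chi}\Big)\Psi_k^2. \tag{4.5}$$

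*Proof.* Let $D_k=\|F(x_k)\|-\delta$, so that $\Psi_k^2=D_k(D_k+2\delta)$ and $D_k\le\Psi_k$.

Suppose that $\|d_k\|>R/2$. Put $\ell=R/(4\kappa)$ and $\tau=\ell/\|d_k\|<1$. Since $\|w_k\|+\pi_k\le\|F_k\|$, convexity gives

$$\|F_k+\tau B_kd_k\|\le\|F_k\|-\tau\pi_k\le\|F_k\|-M_kR\ell/4 .$$

On the other hand, $\|F(x_k+\tau d_k)\|\ge\delta$. Hence (2.7) gives $M_kR\ell/8\le D_k+2\eta+\kappa\varepsilon_k\ell$. The left side is at least $LR^2/(32\kappa^2)$ and the right side is at most $4cLR^2$, a contradiction for small $c$. Thus $x_{k+1}\in\mathcal B(x^*,R)$ and $D_{k+1}\ge0$.

Let $\Delta=D_k-D_{k+1}\ge\pi_k/8$. If $\Psi_k=0$, then $d_k=0$ and there is nothing to prove. Otherwise put $\gamma=\alpha\Psi_k/\|F(x_k)\|$. Concavity of $t\mapsto\sqrt{t^2-\delta^2}$ gives $\Psi_k-\Psi_{k+1}\ge\alpha\Delta/\gamma$. So (4.4) will follow from $\Delta\ge c\gamma\|d_k\|$.

*Case I: $\gamma\le4\kappa\varepsilon_k$.* Then $\Delta\ge\varepsilon_k\|d_k\|/8\ge\gamma\|d_k\|/(32\kappa)$. Also $\alpha\Psi_k\le4\kappa\varepsilon_k(\delta+\Psi_k)$ and $8\kappa\varepsilon_k\le\alpha$, which give the first alternative in (4.5).

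*Case II: $\gamma>4\kappa\varepsilon_k$.* Now put

$$\ell=\min\{\Psi_k/\alpha,\ \gamma/(4\kappa M_k)\},\qquad t=\alpha\ell/\Psi_k,\qquad z=x_k+t(\bar x_k-x_k).$$

Then $\|z-x_k\|\le\ell$, and (4.2) gives $\|F(z)\|\le\|F(x_k)\|-\gamma\ell/2$. By (2.6),

$$\Delta\ge\pi_k/8+\gamma\ell/2-\kappa p_k(\ell)\ge(\pi_k+\gamma\ell)/8 .$$

If $\ell=\gamma/(4\kappa M_k)$, then $\Delta\ge c\gamma\|d_k\|$ follows from $\pi_k\ge M_k\|d_k\|^2/2$ and the arithmetic–geometric mean inequality. If $\ell=\Psi_k/\alpha$, then (2.6) with $z=\bar x_k$ gives $\pi_k\le8\kappa p_k(\ell)\le p_k(8\kappa\ell)$. Hence $\|d_k\|\le8\kappa\ell$, with the same conclusion.

Finally, $\|F(x_k)\|\le\delta+\Psi_k\le\chi\alpha^2/L$, so

$$\gamma\ell=\frac{\Psi_k^2}{\|F(x_k)\|}\min\Big\{1,\frac{\alpha^2}{4\kappa M_k\|F(x_k)\|}\Big\}\ge\frac{D_k}{32\kappa\chi}.$$

Thus $\Delta\ge D_k/(256\kappa\chi)$, which implies the second alternative. □

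**Theorem 4.3.** *Under Assumptions 2.1, 2.2 and 4.1, let $\eta>0$. There is $c_1>0$, depending only on $L/M_0$, such that the following holds. Suppose that $\Lambda\eta\le c_1LR^2$, and that some iterate of Algorithm 1 satisfies $\|x_j-x^*\|\le R/4$ and $\Psi_j\le c_1LR^2$.*

*(a) The output $\hat x$, and every iterate $x_k$ with $k\ge j+C\chi\log(2+\Psi_j/\eta)$, satisfies*

$$\alpha\operatorname{dist}(x,X^*)\le\Psi(x)\le C\Big(\eta+\frac\delta\alpha\sqrt{\Lambda L\eta}\Big). \tag{4.6}$$

*(b) If $\delta=0$, every successful iteration $k\ge j$ satisfies*

$$\|F(x_{k+1})\|\le C\Big(\frac{L}{\alpha^2}\|F(x_k)\|^2+\frac{\sqrt{\Lambda L\eta}}{\alpha}\|F(x_k)\|\Big), \tag{4.7}$$

*and the algorithm stops within $C(\log\log(\alpha^2/L\eta)+\log\Lambda)$ further iterations.*

*Proof.* We have $\varepsilon_k\le6\sqrt{\Lambda L\eta}\le6\sqrt{c_1}\,LR$. For small $c_1$, Lemma 4.2 applies inductively, because (4.4) bounds the distance travelled from $x_j$ by $C\Psi_j/\alpha\le R/4$.

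The sequence $\Psi_k$ is nonincreasing. Once the first alternative in (4.5) occurs, (4.6) holds for all later iterates. Until then $\Psi_k$ decreases geometrically at successful iterations, and it would reach $\eta$ within the stated number of them. Only $C$ iterations are unsuccessful. This proves (a) for the iterates.

The final step satisfies $M_k\|d_k\|^2\le32\eta$, so $\hat x\in\mathcal B(x^*,R)$. Let $\Psi=\Psi(\hat x)$, and take $s$ from Lemma 4.1 and $w$ from (3.1). Differentiating (4.2) at $t=0$ gives

$$\tfrac12\Psi^2\le F(\hat x)^\top J(\hat x)s\le\|F(\hat x)-w\|\,\|J(\hat x)s\|+\|J(\hat x)^\top w\|\,\|s\| .$$

By (3.1) and (4.1),

$$\Psi\le C\eta\Big(1+\frac{\sqrt{L\delta}}\alpha\Big)+C\frac{\sqrt{\Lambda L\eta}}{\alpha}(\delta+\Psi+\eta).$$

For small $c_1$ the coefficient of $\Psi$ on the right is at most $1/2$. Since $L\eta\le\alpha^2$, we also have $\eta\sqrt{L\delta}/\alpha\le\eta+L\delta\eta/\alpha^2\le\eta+\delta\sqrt{L\eta}/\alpha$. This proves (4.6) for $\hat x$.

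If $\delta=0$, then (4.7) is (2.6) with $z=\bar x_k$. With $C$ as in (4.7), put $e_k=2CL\|F(x_k)\|/\alpha^2$ and $\tau=2C\sqrt{\Lambda L\eta}/\alpha$. For small $c_1$ both are at most $1/2$, and at successful iterations

$$e_{k+1}\le\max\{e_k^2,\ \tau e_k\}. \tag{4.8}$$

After $O(\log\log(\alpha^2/L\eta))$ such iterations $e_k\le\tau^2$, that is, $\|F(x_k)\|\le2C\Lambda\eta$. After $O(1+\log\Lambda)$ more, $\|F(x_k)\|\le2\eta$. No further iteration can then be successful, since it would lower $\|F\|$ by more than $2\eta$. □

**Theorem 4.4.** *Under Assumptions 2.1 and 2.2, let $\eta=0$. Suppose that an infinite run of Algorithm 1 has a limit point $x^*$ satisfying Assumption 4.1. Then $x_k\to x^*$ R-linearly, and Q-quadratically if $\delta=0$.*

*Proof.* Since $\varepsilon_k\to0$, the preceding induction can be started at a late iterate close to $x^*$. By (4.4) the sequence converges, necessarily to $x^*$, and $\|x_k-x^*\|\le C\Psi_k/\alpha$. The R-linear rate follows from (4.5) and $\varepsilon_k\le2^{-k}$. If $\delta=0$, then (2.6) with $z=\bar x_k$ and $\varepsilon_k\le\Psi_k$ gives $\Psi_{k+1}=O(\Psi_k^2)=O(\|x_k-x^*\|^2)$. □

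### 4.2. Surjective Jacobians.

In Theorem 4.3 the noise must be small enough for the model to be accurate in all $n$ directions. If $J(x^*)$ is surjective, much less is needed. It is enough that the model be accurate along the step and on the subspace of dimension $n-m+1$ where it is smallest. Both conditions can be tested, and each failed test improves the model.

Let $m\le n$ and $\eta>0$, and suppose that $L$ is known. Fix a difference rule in dimension $\nu=n-m+1$, and put $\varepsilon=2\sqrt{\Lambda L\eta}$. For a unit vector $v$, let $z_k(v)$ be the central difference of $\tilde F$ at $x_k$ along $v$, with radius $\sqrt{\eta/L}$. By (2.3),

$$\|z_k(v)-J(x_k)v\|\le2\sqrt{L\eta}=\varepsilon/\sqrt\Lambda. \tag{4.9}$$

To *correct $B$ with $(v,z)$* means to replace it by $B+(z-Bv)v^\top$.

**Algorithm 2 (self-correcting local method), iteration $k$**

**Step 1 (Initial model).** Set $F_k=\tilde F(x_k)$. Form $B$ from the differences $z_k(v)$ along the $n$ coordinate vectors.

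**Step 2 (Subspace test).** Let the columns of $V\in\mathbb R^{n\times\nu}$ be the right singular vectors of $B$ numbered $m,\dots,n$. Apply the rule to $y\mapsto F(x_k+Vy)$ at $0$, with radius $\sqrt{b\eta/(aL)}$, to obtain $Z$. If $\|(Z-BV)y\|>3\varepsilon$ for some unit $y$, correct $B$ with $(Vy,Zy)$ and repeat Step 2.

**Step 3 (Step test).** Set $d_k=-B^\dagger F_k$. If $d_k\ne0$ and $v=d_k/\|d_k\|$ satisfies $\|z_k(v)-Bv\|>3\varepsilon$, correct $B$ with $(v,z_k(v))$ and go to Step 2.

**Step 4 (Update).** Set $x_{k+1}=x_k+d_k$. If $\|F_k\|\le8\eta$, return $\hat x=x_{k+1}$.

**Lemma 4.5.** *Under Assumptions 2.1 and 2.2, an iteration makes at most $n/(3\Lambda)$ corrections. With rule (i) it uses at most $6n+3$ evaluations. At Step 4,*

$$\sigma_m(B)\ge\sigma_m(J(x_k))-4\varepsilon,\qquad\|(J(x_k)-B)d_k\|\le4\varepsilon\|d_k\|. \tag{4.10}$$

*Proof.* Write $J=J(x_k)$. By (4.9), initially $\|B-J\|_F^2\le n\varepsilon^2/\Lambda$. By (2.1), $\|Z-JV\|\le\varepsilon$. So every correcting pair has $\|z-Jv\|\le\varepsilon$ and $\|(B-J)v\|>2\varepsilon$. The corrected matrix $B'$ satisfies

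$$\|B'-J\|_F^2=\|B-J\|_F^2-\|(B-J)v\|^2+\|z-Jv\|^2\le\|B-J\|_F^2-3\varepsilon^2 .$$

This bounds the number of corrections. With rule (i), the number of evaluations is at most $2n+1+(1+n/(3\nu))(2\nu+2)\le6n+3$.

At Step 4 the same matrix $B$ has passed both tests. This gives the second bound in (4.10), and also $\|(J-B)V\|\le4\varepsilon$. The range of $V$ has dimension $n-m+1$, so it meets the span of the first $m$ right singular vectors of $J$ nontrivially. Therefore

$$\sigma_m(J)\le\|JV\|\le\|BV\|+4\varepsilon=\sigma_m(B)+4\varepsilon.\qquad\square$$

**Theorem 4.6.** *Let Assumptions 2.1, 2.2 and 4.1 hold with $\eta>0$, $\delta=0$ and $\operatorname{rank}J(x^*)=m$. Suppose that*

$$\|x_0-x^*\|\le R/4,\qquad\max\{\Lambda\eta,\ \|F(x_0)\|\}\le2^{-10}LR^2,$$

*where $\Lambda$ belongs to the rule in dimension $n-m+1$. Then Algorithm 2 satisfies*

$$\|F(x_{k+1})\|\le\frac{2L}{\alpha^2}\|F_k\|^2+\frac{8\varepsilon}\alpha\|F_k\|+\eta. \tag{4.11}$$

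*It stops within $C(\log\log(\alpha^2/L\eta)+\log\Lambda)$ iterations, and $\|F(\hat x)\|\le(1+65\varepsilon/\alpha)\eta\le3\eta$.*

*Proof.* We first show that $\sigma_m(J(x^*))\ge\alpha$. Let $v$ be a unit vector in the range of $J(x^*)^\top$, and let $\bar x$ be a zero of $F$ nearest to $x^*+tv$, where $t>0$. Then $\|\bar x-x^*\|\le2t$, so $J(x^*)(\bar x-x^*)=O(t^2)$, and hence $v^\top(\bar x-x^*)=O(t^2)$. Thus $\operatorname{dist}(x^*+tv,X^*)\ge t-O(t^2)$. Letting $t\to0$ in the error bound gives $\|J(x^*)v\|\ge\alpha$, as required. It follows that $\sigma_m(J)\ge3\alpha/4$ on $\mathcal B(x^*,R)$.

The hypotheses imply $\varepsilon\le\alpha/64$ and $\|F_0\|\le2^{-9}LR^2\le\alpha^2/(16L)$. If $x_k\in\mathcal B(x^*,R)$, then (4.10) gives $\sigma_m(B)\ge\alpha/2$. Hence $Bd_k=-F_k$ and $\|d_k\|\le2\|F_k\|/\alpha$. Taylor's theorem gives

$$\|F(x_{k+1})\|\le\eta+4\varepsilon\|d_k\|+\tfrac12L\|d_k\|^2,$$

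which implies (4.11).

If moreover $8\eta<\|F_k\|\le\|F_0\|$, then $\|F_{k+1}\|\le(\frac18+\frac18+\frac14)\|F_k\|$. By induction the total length of the steps is at most $4\|F_0\|/\alpha\le R/2$, so all iterates remain in $\mathcal B(x^*,R)$.

As long as $\|F_{k+1}\|>8\eta$, (4.11) gives (4.8) with $e_k=16L\|F_k\|/(3\alpha^2)\le1/3$ and $\tau=64\varepsilon/(3\alpha)\le1/3$. The iteration count follows as before. At the last iteration $\|F_k\|\le8\eta$, and (4.11) with $L\eta\le\varepsilon^2/4$ gives the bound on $\|F(\hat x)\|$. □

For $m=n$, rule (i) has $\Lambda=1$. Neither the admissible noise, the region of convergence nor the iteration count then depends on the dimension.

## 5. Optimality.

Throughout this section $\eta>0$ and $N\ge2$. An *$N$-evaluation algorithm* chooses at most $N$ points adaptively, possibly at random, and then outputs a point $\hat x$. It may know all the parameters of the problem class. The value of $\Lambda_N$ in (1.3) is always the one that corresponds to the type of algorithm.

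Fix $\alpha,L,m,n$, and put

$$R=\alpha/(4L),\qquad\beta=\min\{c_1,2^{-10}\}LR^2,$$

where $c_1$ is the absolute constant that Theorem 4.3 gives for $M_0=L$. Let $\mathcal F(\delta)$ consist of the maps with $L$-Lipschitz Jacobian that satisfy Assumption 4.1(I) at a global minimizer $x^*$ with

$$\|F(x^*)\|\le\delta,\qquad\|x^*\|\le R/4,\qquad\Psi(0)\le\beta .$$

Here (I) and $\Psi$ refer to the actual residual $\|F(x^*)\|$, and $0$ is the starting point. Let $\mathcal Z(r)$ be the part of $\mathcal F(0)$ with $\operatorname{rank}J(x^*)=r$.

**Lemma 5.1.** *Let $S\subset\mathbb R^\nu$ have at most $N+1$ points, fixed in the deterministic case and random in the randomized case. If $0<\gamma\le c\sqrt{\Lambda_N(\nu)L\eta}$, there is a nonrandom function $g$ with $(L/2)$-Lipschitz gradient such that*

$$g(0)=0,\qquad\|\nabla g(0)\|\ge\gamma/2,\qquad\sup\|\nabla g\|\le C\gamma,\qquad\sup|g|\le C\gamma^2/L,$$

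*and such that $|g|\le\eta/2$ on $S$ with probability at least $3/4$.*

*Proof.* Add $0$ to $S$, and let $\theta=\min\{1,C_0\sqrt{(\log N)/\nu}\}$ with $C_0$ large. For a uniform unit vector $u$, the condition

$$|u^\top(y-y')|\le\theta\|y-y'\|\quad\text{for all }y,y'\in S \tag{5.1}$$

holds with probability at least $3/4$. This is trivial if $\theta=1$, and otherwise follows from (2.2) and a union bound. By Fubini's theorem we can fix $u$ so that (5.1) has probability at least $3/4$ over $S$.

Let $\zeta:\mathbb R^\nu\to[0,1]$ be a smooth radial cutoff, equal to one near $0$ and supported in the unit ball, whose gradient and Hessian have norm at most $C$. Let $w$ be a function with $w(0)=0$, $\|\nabla w\|\le\gamma/2$ and $(L/4)$-Lipschitz gradient. Define

$$g(y)=\zeta(y/\ell)\,\big(\gamma u^\top y-w(y)\big),\qquad\ell=C_2\gamma/L .$$

The gradient of $g$ has Lipschitz constant at most $L/4+C\gamma/\ell$, which is at most $L/2$ for large $C_2$. The four displayed properties are immediate. It remains to choose $w$.

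In the randomized case, and in the deterministic case with $\theta>1/2$, take $w=0$. Then $\theta\Lambda_N(\nu)\le C$, and (5.1) gives $|g|\le\theta\gamma\ell\le\eta/2$ on $S$ when $c$ is small.

In the remaining case $S$ is fixed and $\theta\le1/2$. By (5.1),

$$\varphi(y)=\min_{y'\in S}\{\gamma u^\top y'+\theta\gamma\|y-y'\|\}$$

is $\theta\gamma$-Lipschitz and equals $\gamma u^\top y$ on $S$. Truncate it so that it is bounded and unchanged on $S$. For $t>0$, the Lasry–Lions regularization [15]

$$w_0(x)=\sup_z\inf_y\Big\{\varphi(y)+\frac{\|z-y\|^2}{4t}-\frac{\|z-x\|^2}{2t}\Big\}$$

is $\theta\gamma$-Lipschitz, has a $(1/t)$-Lipschitz gradient, and satisfies $|w_0-\varphi|\le t\theta^2\gamma^2$. Take $t=4/L$ and $w=w_0-w_0(0)$. Then $|g|\le8\theta^2\gamma^2/L\le\eta/2$ on $S$, because $\theta^2\Lambda_N(\nu)\le C$. □

We use the lemma as follows. Run a given algorithm on exact values of an affine map $F^0$. Let $S$ consist of a chosen block $y$ of the coordinates of its queries and its output. For a vector $e$ with $\|e\|\le2$, put

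$$F(x)=F^0(x)+g(y)\,e. \tag{5.2}$$

This map has an $L$-Lipschitz Jacobian. Let an evaluation return $F^0(x)$ if $|g(y)|\le\eta/2$, and $F(x)$ otherwise, so that (1.2) holds. With probability at least $3/4$, the algorithm then makes the same run on $F$ as on $F^0$, and $|g|\le\eta/2$ at its output.

In the next two theorems, $N_0=(Cn^2\log(\alpha^2/L\eta))^2$. Upper bounds hold for all errors satisfying (1.2), with probability at least $0.99$ if the algorithm is randomized. Lower bounds hold for suitable errors.

**Theorem 5.2.** *Let $1\le r\le\min\{m,n\}$, and define $\nu$ by (1.4).*

*(a) If $\Lambda_N(\nu)\eta\le c\alpha^2/L$ and $N\ge N_0$, some $N$-evaluation algorithm achieves $\|F(\hat x)\|\le C\eta$ for every $F\in\mathcal Z(r)$.*

*(b) If $\Lambda_N(\nu)\eta\ge C\alpha^2/L$, then for every $N$-evaluation algorithm there is $F\in\mathcal Z(r)$ with $\|F(0)\|=\beta$ such that $\|F(\hat x)\|\ge\beta-\eta$ with probability at least $3/4$.*

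*Proof.* (a) If $r=m$, use Algorithm 2. Otherwise use Algorithm 1 with $M_0=L$, cut off after $C\log(\alpha^2/L\eta)$ iterations. Let $T=\min\{\lfloor\sqrt N\rfloor,\lfloor e^\nu\rfloor\}$. If $\nu\le2$, take rule (i). If $\nu\ge3$, take rule (iv) when randomization is allowed and $N\le e^\nu$, and rule (iii) otherwise.

In each case $\Lambda\le C\Lambda_N(\nu)$, and the first $N$ calls are all accurate except with probability at most $e^{-6}$. Theorems 4.3 and 4.6 give the required accuracy. By those theorems and Lemma 4.5, the number of evaluations is at most $Cn^2T\log(\alpha^2/L\eta)\le N$.

(b) We apply Lemma 5.1 with $\gamma=16\alpha$, in a dimension at least $\nu/2$. The hypothesis permits this. Let $u_0=\nabla g(0)/\|\nabla g(0)\|$. On $\mathcal B(0,2\alpha/L)$ the derivative of $g$ along $u_0$ is at least $7\alpha$. Hence there is a point $y^*$ with

$$g(y^*)=-\beta,\qquad\|y^*\|\le\beta/(4\alpha)\le R/4 .$$

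We use two families of the form (5.2), padded with zero components to length $m$.

*First family.* Write $x=(x',y)\in\mathbb R^{r-1}\times\mathbb R^{n-r+1}$, and let

$$F^0(x)=(4\alpha x',\ \beta),\qquad F(x)=(4\alpha x',\ \beta+g(y)).$$

Then $x^*=(0,y^*)$ is a zero at which the Jacobian has rank $r$. To check the error bound, let $\|y-y^*\|\le3R$ and $t=|\beta+g(y)|/\alpha$. We claim that $\beta+g$ has a zero within distance $t$ of $y$. If $t\ge3R$, take $y^*$. Otherwise move from $y$ along $\pm u_0$, which keeps us inside $\mathcal B(0,2\alpha/L)$. The claim gives (I), so $F\in\mathcal Z(r)$.

*Second family, for $r<m$.* Write $x=(y,x')\in\mathbb R^r\times\mathbb R^{n-r}$ and $v=4\alpha y^*/\beta$, so that $\|v\|\le1$. Let

$$F^0(x)=(4\alpha y,\ \beta),\qquad F(x)=(4\alpha y+g(y)v,\ \beta+g(y)).$$

Then $F$ vanishes where $y=y^*$. Its first block minus $v$ times its second block equals $4\alpha(y-y^*)$. Hence $\sqrt2\,\|F(x)\|\ge4\alpha\|y-y^*\|$ everywhere. This gives both (I) and rank $r$ at $x^*=(y^*,0)$, so $F\in\mathcal Z(r)$.

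If $r=m$, use the first family, in which $y$ has dimension $\nu$. If $r<m$, use the family in which $y$ has the larger dimension, which is $\max\{n-r+1,r\}\ge n/2$. In both families $\|F(0)\|=\beta$, and $\|F(\hat x)\|\ge|\beta+g(\hat y)|\ge\beta-\eta$ with probability at least $3/4$. □

Part (b) is informative when $\Lambda_N(\nu)$ is large. When $\Lambda_N(\nu)$ is bounded, part (a) already allows noise comparable to the initial residual bound $\beta$.

Lemma 5.1 also shows that Theorem 4.6 cannot be obtained by first estimating the Jacobian to within $\alpha$. Take $m=n$, $\gamma=c\sqrt{\Lambda_N(n)L\eta}$, $F^0(x)=(\alpha+C\gamma)x$ and a unit vector $e$ in (5.2). Both maps lie in $\mathcal Z(n)$ and give the same data with probability at least $3/4$. Their Jacobians at $0$ differ by at least $\gamma/2$. For $\eta$ of order $\alpha^2/L$ and $N$ polynomial in $n$, the ratio $\gamma/\alpha$ tends to infinity with $n$.

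Finally, we show that both terms of (4.6) are necessary.

**Theorem 5.3.** *Let $m>n$, $0\le\delta\le\alpha^2/(4L)$ and $\Lambda_N(n)\eta\le c\alpha^2/L$. Put*

$$E=\eta+\frac\delta\alpha\sqrt{\Lambda_N(n)L\eta}.$$

*If $N\ge N_0$, some $N$-evaluation algorithm achieves $\Psi(\hat x)\le CE$ for every $F\in\mathcal F(\delta)$. Conversely, for every $N\ge2$ and every $N$-evaluation algorithm, there is $F\in\mathcal F(\delta)$ with $\Psi(\hat x)\ge cE$ with probability at least $1/4$.*

*Proof.* The upper bound follows from Theorem 4.3(a), where now $\chi\le5/4$, with the rules chosen in the preceding proof. For the lower bound it suffices to treat the two terms of $E$ separately.

The two maps $(\alpha x\pm\eta u,0)$, with $u$ a unit vector, belong to $\mathcal F(0)$. Both can return the values $(\alpha x,0)$, and at every point one of them has norm at least $\eta$. So for one of them $\Psi(\hat x)\ge\eta$ with probability at least $1/2$.

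For the second term, use Lemma 5.1 with $\gamma=c\sqrt{\Lambda_N(n)L\eta}$ and

$$F^0(x)=(2\alpha x,\ \delta),\qquad F(x)=(2\alpha x,\ \delta+g(x)).$$

The hypothesis on $\eta$ makes $\gamma/\alpha$ as small as we wish. The gradient of $(\delta+g)^2/2$ then has Lipschitz constant at most $C\gamma^2+L\delta/2\le\alpha^2$. Hence $\Phi$ is $3\alpha^2$-strongly convex and has a $5\alpha^2$-Lipschitz gradient. Since $\nabla\Phi(0)=\delta\nabla g(0)$, its minimizer satisfies

$$t:=\frac{\delta\gamma}{10\alpha^2}\le\|x^*\|\le\frac{C\gamma}L .$$

Also $\|F(x^*)\|\le\|F(0)\|=\delta$ and $\Psi(0)\le C\alpha\gamma/L\le\beta$. Thus $F\in\mathcal F(\delta)$. So is $F^0$, with minimizer $0$.

If the output on $F^0$ has $\|\hat x\|\ge t/2$ with probability at least $1/2$, then $F^0$ is the required map. Otherwise, with probability at least $1/4$, the output on $F$ has $\|\hat x\|<t/2$. In that event $\Psi(\hat x)\ge\alpha\|\hat x-x^*\|\ge\alpha t/2$. □

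## 6. Conclusion.

For zero residual problems, the fast local convergence established in [24] can be retained down to a residual of the order of the noise, provided that the noise is below a threshold. For sufficiently large polynomial budgets, and all larger ones, we have determined this threshold up to absolute constants. It is governed by $n-m+1$ when the Jacobian is surjective and by $n$ otherwise, and randomization replaces the dimension factor by its square root. For overdetermined problems with a small nonzero residual, we have also determined the attainable accuracy.

The guarantees are for Algorithms 1 and 2, not for DFLS itself. Both algorithms need a bound on the noise, and the second is local and also needs $L$. The upper bound (4.6) covers large residuals when $F\in C^2$, but we have proved it optimal only for $L\delta\le\alpha^2/4$. We do not claim that the number of evaluations is optimal.
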